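# Short proofs of the rejection sampling rates under shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chewi, Gerber, Lu, Le Gouic and Rigollet determined how many queries are needed to build a rejection sampling envelope for five classes of distributions on an alphabet of size $N$. The rates are $\Theta(\log N)$ for monotone and strictly unimodal distributions, $\Theta(\log\log N)$ for cliff-like and log-concave distributions, and $\Theta(N/\log N)$ for monotone distributions on a binary tree. We give a self-contained proof of all five rates in which every lower bound is a short counting argument. As by-products, we extend the lower bounds to randomized algorithms and show that the monotone class requires exactly $\lfloor\log_2(N+1)\rfloor$ deterministic queries.

## 1 Introduction

To run rejection sampling on a distribution known up to a constant factor, one needs an upper envelope whose mass is comparable to that of the target. Chewi et al. (2021) asked how many evaluations of the target it takes to find one. Their main result, Table 1 of their paper, answers this question for five shape constraints. The purpose of this note is to prove that result more simply.

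Their lower bounds work with normalized perturbations of a reference distribution. For monotone distributions, they average the reference $1/x$ over intervals, estimate the resulting double sum of logarithms dyadically, separate long gaps between queries from short ones, and apply the Cauchy–Schwarz inequality. We keep their reference distributions but never normalize a perturbation. The proof then becomes a union bound: the envelope is at least $3/y$ at $y$ unless a query falls in $[y/3,y]$, and one query can prevent this only on a set of bounded harmonic mass. This argument settles the monotone and strictly unimodal classes together, and the same count works on the tree. For cliffs, the pigeonhole principle replaces a reduction to array search.

The closest other work concerns approximating the sum of a sorted list. The mass of an envelope is such an approximation, so the monotone and cliff-like lower bounds also follow from Theorems 6 and 8 of Fu (2011). For the first, Fu builds blocks of geometrically varying lengths and heights, pads the list, and lifts the unqueried blocks. A related construction, which we recall being credited to Har-Peled, appears in Canonne (2015, §5.3). Our argument exploits the same phenomenon without blocks or padding, and its inputs are strictly decreasing, as the strictly unimodal class requires. Fu's second theorem uses an adaptive adversary with four cases, which we do not need. Hardness of sum approximation cannot give the tree bound, since the top $O(\sqrt N)$ vertices already carry half of the mass.

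Three of the four algorithms below are, up to indexing and constants, those of Chewi et al. The geometric grid for monotone sequences goes back to Cauchy's condensation test; see also Birgé (1987) and Har-Peled (2006). For log-concave targets we keep their binary search over scales and use geometric tails, as in Devroye (1987), but we change the envelope so that it attains the required ratio $2$ directly.

## 2 Background on the query model

Let $\mathcal P$ be a class of probability distributions on a finite alphabet, and let $\tilde{\mathcal P}$ consist of their positive multiples. An algorithm evaluates an unknown $\tilde p\in\tilde{\mathcal P}$ at adaptively chosen points and returns a function $\tilde q$. Write $Z_p=\sum_x\tilde p(x)$ and $Z_q=\sum_x\tilde q(x)$.

**Definition 1** (Chewi et al., 2021). The *rejection sampling complexity* of $\mathcal P$ is the least $n$ for which some deterministic algorithm, on every $\tilde p\in\tilde{\mathcal P}$, makes at most $n$ queries and achieves
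$$\tilde q\ge\tilde p\qquad\text{and}\qquad Z_q\le 2Z_p .$$

Given such an envelope, one draws $X\sim\tilde q/Z_q$ and keeps it with probability $\tilde p(X)/\tilde q(X)$. Each trial succeeds with probability at least $1/2$, and a kept point has law $p=\tilde p/Z_p$.

Throughout, $[N]=\{1,\dots,N\}$, and intervals denote the integers they contain.

## 3 Results for the five shape constraints

Table 1 lists the rates, and Figure 1 gives the algorithms. The theorems are stated and proved in Appendix A, which uses no outside results.

| Class | Definition | Complexity | Theorem | Algorithm |
|---|---|---|---|---|
| monotone | 2 | $\Theta(\log N)$ | 1 | 1 |
| strictly unimodal | 2 | $\Theta(\log N)$ | 2 | 2 |
| cliff-like | 3 | $\Theta(\log\log N)$ | 3 | 3 |
| discrete log-concave | 3 | $\Theta(\log\log N)$ | 4 | 3 |
| monotone on a binary tree | 4 | $\Theta(N/\log N)$ | 5 | 4 |

*Table 1: The rates of Chewi et al. (2021).*

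> **Algorithm 1** (monotone). Query the powers of two in $[N]$. Let $\tilde q(x)$ be the value of $\tilde p$ at the largest power of two not exceeding $x$.
>
> **Algorithm 2** (strictly unimodal). Locate the mode $m$ by bisection. Apply Algorithm 1 to the lists $m,\dots,N$ and $m-1,\dots,1$.
>
> **Algorithm 3** (log-concave). Query $\tilde p(1)$ and work in units where it equals $1$. Put $\tilde p=0$ beyond $N$.
> 1. By bisection on the exponent, find a power of two $s$ with $\tilde p(s)>1/4\ge\tilde p(2s)$.
> 2. Let $h=\lceil s/8\rceil$. For $j=0,\dots,15$, set $\tilde q=\tilde p(jh+1)$ on $(jh,(j+1)h]$.
> 3. Extend by $\tilde q(x+16h)=\tilde q(x)/4$ and restrict to $[N]$.
>
> **Algorithm 4** (tree, with cutoff $k$). Query all vertices of depth at most $k$ and set $\tilde q=\tilde p$ there. Give each deeper vertex the value of its ancestor at depth $k$.

*Figure 1: The four envelope constructions.*

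### 3.1 Distributions on a linearly ordered alphabet

The first two classes constrain only the order of the probabilities, and their complexity is of the order of the number of dyadic scales.

**Definition 2.** A distribution $p$ on $[N]$ is *monotone* if it is nonincreasing. It is *strictly unimodal* if, for some $m\in[N]$, it is strictly increasing on $[1,m]$ and strictly decreasing on $[m,N]$.

In the next two classes a single scale matters, and the task is to find it.

**Definition 3.** A distribution $p$ on $[N]$ is *cliff-like* if it is uniform on $[k]$ for some $k\in[N]$. It is *discrete log-concave* if it is maximal at $1$ and $p=e^{-V}$ on $[N]$ for a convex $V:\mathbb R\to\mathbb R\cup\{\infty\}$.

**Remark 1.** The convexity condition amounts to $p(x)^2\ge p(x-1)p(x+1)$ together with the support being an interval. In the arXiv version of Chewi et al. (2021), the upper bound for this class is written for ratio $4$, and the refinement to ratio $2$ is omitted. The tail estimate there also has the exponent $x_0-1$ where $1/(x_0-1)$ is needed. Appendix A.4 gives a complete proof for ratio $2$.

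### 3.2 Distributions on a binary tree

Fix any rooted tree with $N$ vertices, at most two children per vertex, and depth at most $\ell=\lceil\log_2(N+1)\rceil$. The tree need not be complete. We write $|x|$ for the depth of $x$, with the root at depth $0$.

**Definition 4.** A distribution on the tree is *monotone* if the mass of every vertex is at least the total mass of its children.

## 4 Application to sharper lower bounds

The two results of this section are proved in Appendix B. Neither is needed for Table 1.

The lower bound proofs of Chewi et al. also apply to the easier task of returning a probability distribution $q$ with $p\le 2q$. They left randomized algorithms for future work. Our counts cover both variants at once.

**Proposition 1.** *Fix $\delta\in(0,1]$ and a class in Table 1. Suppose that a randomized algorithm makes at most $n$ queries and returns a probability distribution $q$, and that on every input, $p\le2q$ holds with probability at least $\delta$. Then, for large $N$, the lower bound of Table 1 holds for $n$, with a constant depending only on $\delta$.*

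A small shift of the reference $1/x$ identifies the monotone complexity exactly.

**Proposition 2.** *For every $N\ge1$, the monotone class on $[N]$ has rejection sampling complexity $\lfloor\log_2(N+1)\rfloor$. A nonadaptive algorithm attains it.*

## 5 Conclusion and outlook

Two counts account for the five lower bounds. For monotone, unimodal and tree distributions, each query can lower only a small part of the envelope. For cliff-like and log-concave distributions, each query to a hard input returns one bit. The proofs also give the complexity of these last two classes as $\log_2\log_2N+O(1)$. They do not determine the leading constants for strictly unimodal distributions or for trees.

## Appendix A. Proofs of the five rates

In each lower bound, we fix an algorithm that satisfies Definition 1 with $n$ queries. Its output depends only on the answers it receives, which gives the usual indistinguishability principle:

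$(\ast)$ *If the run on $\tilde p$ returns $\tilde q$, and $\tilde p'\in\tilde{\mathcal P}$ agrees with $\tilde p$ at the points queried, then the run on $\tilde p'$ also returns $\tilde q$. In particular, $\tilde q\ge\tilde p'$.*

### A.1 Monotone distributions

**Theorem 1.** *The monotone class on $[N]$ has rejection sampling complexity $\Theta(\log N)$.*

#### A.1.1 Upper bound

*Proof.* Algorithm 1 makes $\lfloor\log_2N\rfloor+1$ queries. The power of two used at $x$ lies in $[\lceil x/2\rceil,x]$, so
$$\tilde p(x)\le\tilde q(x)\le\tilde p(\lceil x/2\rceil).$$
Summing over $x$ gives $Z_q\le2Z_p$. ∎

#### A.1.2 Lower bound

*Proof.* Run the algorithm on $\tilde p(x)=1/x$, whose mass is $H=\sum_{x\le N}1/x>\ln N$. Call $y\in[N]$ *covered* if some query lies in $[y/3,y]$.

If $y$ is not covered, replace $\tilde p(x)$ on $[y/3,y]$ by $3/y+\varepsilon(y-x)$. The values to the left of this interval exceed $3/y$ and those to the right are below $3/y$, so the new function is strictly decreasing for small $\varepsilon>0$. By $(\ast)$, $\tilde q(y)\ge3/y$.

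A query at $x$ covers only points of $[x,3x]$, whose reciprocals sum to at most $(2x+1)/x\le3$. Therefore
$$2H\ \ge\ Z_q\ \ge\sum_{y\text{ not covered}}\frac3y\ \ge\ 3(H-3n),$$
and $n\ge H/9$. ∎

### A.2 Strictly unimodal distributions

**Theorem 2.** *The strictly unimodal class on $[N]$ has rejection sampling complexity $\Theta(\log N)$.*

#### A.2.1 Upper bound

*Proof.* We have $\tilde p(x)<\tilde p(x+1)$ exactly when $x$ is left of the mode, so bisection finds the mode with $O(\log N)$ queries. Apply A.1.1 on each side and add the two bounds. ∎

#### A.2.2 Lower bound

*Proof.* Every input in A.1.2 is strictly decreasing, so that proof applies unchanged. ∎

### A.3 Cliff-like distributions

**Theorem 3.** *The cliff-like class on $[N]$ has rejection sampling complexity $\Theta(\log\log N)$.*

#### A.3.1 Upper bound

*Proof.* Cliff-like distributions are log-concave, so A.4.1 applies. ∎

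#### A.3.2 Lower bound

We use cliffs of geometrically growing width, a family that also motivates the lower bound of Chewi et al. (2022) on the real line.

*Proof.* Run the algorithm on the indicators $\mathbf 1_{[k]}$, where $k\le N$ is a power of $3$. The outputs satisfy $k\le Z_q\le2k$, so they are all different. Each answer is $0$ or $1$, so there are at most $2^n$ different outputs. Hence $2^n>\log_3N$. ∎

### A.4 Discrete log-concave distributions

**Theorem 4.** *The discrete log-concave class on $[N]$ has rejection sampling complexity $\Theta(\log\log N)$.*

#### A.4.1 Upper bound

*Proof.* We use the conventions of Algorithm 3. For integers $x\ge1$ and $t\ge0$, convexity gives $V(x)+V(1+t)\le V(1)+V(x+t)$. Since $\tilde p(1)=1$, it follows that
$$\tilde p(x+t)\le\tilde p(x)\,\tilde p(1+t),$$
an inequality that is trivial when $x+t>N$. In particular, $\tilde p$ is nonincreasing. The algorithm therefore finds $s$, and it makes $\log_2\log_2N+O(1)$ queries in all.

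Let $T=16h\ge2s$. Monotonicity gives $\tilde q\ge\tilde p$ on $[T]$. Since $\tilde p(1+T)\le1/4$, the display gives $\tilde p(x+T)\le\tilde p(x)/4$. Thus $\tilde q\ge\tilde p$ everywhere.

For the mass, note that $\tilde q=1$ on $[h]$ and $\tilde q(x)\le\tilde p(x-h+1)$ for $h<x\le T$. Also $Z_p\ge s\,\tilde p(s)>s/4$. Hence
$$\sum_{x\le T}\tilde q(x)\le h+(Z_p-1)\le Z_p+\frac s8\le\frac32Z_p ,$$
and $Z_q\le\frac32Z_p\,(1+\frac14+\frac1{16}+\cdots)=2Z_p$. ∎

#### A.4.2 Lower bound

*Proof.* The inputs in A.3.2 are log-concave. ∎

### A.5 Monotone distributions on a binary tree

**Theorem 5.** *The monotone class on a tree as in Section 3.2 has rejection sampling complexity $\Theta(N/\log N)$.*

Assume $N\ge4$, and let $d\ge0$ be the largest integer with $(d+1)2^d\le N/4$. Then $(d+1)2^d=\Theta(N)$, so $2^d=\Theta(N/\log N)$. We show that the complexity lies between $2^{d-2}$ and $2^{d+6}$. Both halves use $2^\ell\le2N$. The constructions are those of Chewi et al. (2021), with shorter accounting.

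#### A.5.1 Upper bound

*Proof.* Algorithm 4 with $k=d+5$ makes fewer than $2^{d+6}$ queries and returns $\tilde q\ge\tilde p$. By maximality of $d$,
$$(k+1)2^k\ge16(d+2)2^{d+1}>4N\ge2^{\ell+1}.$$
So a vertex at depth $k$ has at most $2^{\ell-k+1}\le k+1$ descendants. Let $S$ be the mass of $\tilde p$ at depth $k$. The masses of successive levels are nonincreasing, so $(k+1)S\le Z_p$. Hence $Z_q\le Z_p+(k+1)S\le2Z_p$. ∎

#### A.5.2 Lower bound

*Proof.* Run the algorithm on $\tilde p(x)=2^{-|x|}\mathbf 1\{|x|\le d\}$, whose mass is at most $d+1$. For a vertex $y$, let $P_y$ be the set of vertices of depth greater than $d$ on the path from the root to $y$. This set is empty if $|y|\le d$. Call $y$ *covered* if some query lies in $P_y$.

Raising $\tilde p$ to $2^{-d}$ on $P_y$ preserves monotonicity. By $(\ast)$, $\tilde q(y)\ge2^{-d}$ whenever $y$ is not covered. Each query covers fewer than $2^{\ell-d}$ vertices, so
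$$N-n\,2^{\ell-d}\ \le\ 2^dZ_q\ \le\ 2(d+1)2^d\ \le\ N/2 .$$
Thus $n\ge2^dN/2^{\ell+1}\ge2^{d-2}$. ∎

**Remark 2.** Chewi et al. also show that the complexity is $\Theta(N)$ if a vertex need only dominate each child separately. The same count proves this. For $\ell\ge4$, take $d=\ell-4$ and $\tilde p=\mathbf 1\{|x|\le d\}$, which has mass at most $N/4$. Raising paths to height $1$ gives $N-16n\le Z_q\le N/2$.

## Appendix B. Proofs for Section 4

### B.1 Randomized algorithms and normalized proposals

The coupling below is the standard one from sensitivity lower bounds (Nisan, 1991).

*Proof of Proposition 1.* For the cliff-like and log-concave classes, use the inputs $\mathbf 1_{[4^j]}$ with $1\le j\le m=\lfloor\log_4N\rfloor$. Success on input $j$ forces $q((4^{j-1},4^j])\ge3/8$, so one $q$ succeeds on at most two inputs. A fixed random seed produces at most $2^n$ outputs. Averaging over the seed gives $\delta m\le2^{n+1}$.

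For the other classes, suppose we have a reference $\tilde p$, perturbations $\tilde p_y\in\tilde{\mathcal P}$ of mass at most $B$, and weights $0\le w(y)\le\tilde p_y(y)$ such that
$$\sum_{y:\ \tilde p_y(x)\ne\tilde p(x)}w(y)\le C\qquad\text{for every }x .$$
Run all these inputs with the same seed, and let $q$ be the output on $\tilde p$. Let $S_y$ be the event that the run on $\tilde p_y$ succeeds. Let $D_y$ be the event that the run on $\tilde p$ queries a point where $\tilde p_y\ne\tilde p$. Outside $D_y$ the two runs coincide, so
$$2B\,q(y)\ge w(y)\,(\mathbf 1_{S_y}-\mathbf 1_{D_y}).$$
Summing over $y$ and taking expectations gives
$$2B\ \ge\ \delta\sum_yw(y)-nC. \tag{1}$$

For the monotone and strictly unimodal classes, use the perturbations of A.1.2 with $K=3/\delta$ in place of $3$ and with $\varepsilon\le1/y^2$. We may take $w(y)=K/y$, $B=H+K+1$ and $C=K^2$. Then (1) gives $nK^2\ge H-2K-2$.

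For the tree, use the construction of A.5.2, now with $d$ the largest integer such that $(\ell+1)2^d\le\delta N/4$. Every level of a perturbation has mass at most $1$, so we may take $w=2^{-d}$, $B=\ell+1$ and $C=2^{\ell-2d}$. Then (1) gives $n\ge\delta\,2^{d-2}=\Omega(\delta^2N/\log N)$. ∎

### B.2 The exact monotone complexity

*Proof of Proposition 2.* Given queries $1=x_1<\dots<x_n$, put $x_0=0$ and $x_{n+1}=N+1$. The largest and smallest nonnegative nonincreasing functions that match the answers have respective masses
$$U=\sum_{i=1}^n(x_{i+1}-x_i)\,\tilde p(x_i),\qquad L=\sum_{i=1}^n(x_i-x_{i-1})\,\tilde p(x_i).$$

For the upper bound, take $n=\lfloor\log_2(N+1)\rfloor$ and $x_i=2^i-1$ for $i\le n$, and return the largest matching function. Each gap is at most twice the previous one, so $U\le2L\le2Z_p$.

For the lower bound, run a valid algorithm on
$$\tilde p(x)=\frac1{x+1}-\frac1{N+2},$$
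and let $x_1<\dots<x_n$ be the distinct points it queries. It must query $1$, since otherwise $\tilde p(1)$ could be raised arbitrarily in $(\ast)$. Applying $(\ast)$ to the two extreme functions gives $U\le Z_q\le2L$.

Put $y_i=x_i+1$ and $u_i=y_{i+1}/(2y_i)$. We have $y_1=2y_0$, and the formula for $\tilde p$ vanishes at $x_{n+1}$, so summation by parts has no boundary terms:
$$0\ge U-2L=\sum_{i=1}^n(y_{i+1}-2y_i)\Big(\frac1{y_i}-\frac1{y_{i+1}}\Big)=\sum_{i=1}^n\Big[2(u_i-1)+\Big(\frac1{u_i}-1\Big)\Big].$$
Since $t-1\ge\ln t$, the last sum is at least $\sum_{i=1}^n\ln u_i=\ln\frac{N+2}{2^{n+1}}$. Hence $2^{n+1}>N+1$, that is, $n\ge\lfloor\log_2(N+1)\rfloor$. ∎
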